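# CURVATURE, THE YANG–BAXTER EQUATION AND EXACT LOGARITHMIC SOBOLEV CONSTANTS FOR FINITE MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

We give two methods for proving sharp logarithmic Sobolev inequalities on finite spaces. The first is a Bakry–Émery criterion for reversible chains, in which curvature is computed from closed walks. It shows that the log-Sobolev constant is exactly half the spectral gap on every finite Coxeter group, when the simple reflections carry explicit weights. It also gives the optimal bound, over all partial orders of a given size, for the Bubley–Dyer chain on linear extensions. The second method uses the Yang–Baxter equation. It applies to Mallows measures on Weyl groups and to flag varieties of split groups over finite fields. For explicit weights, and outside types $E_8$, $F_4$ and $G_2$, it gives the exact constant and a nonconstant extremal function. For the biased adjacent transposition shuffle of $n$ cards with equal weights and fixed bias, the constant is determined up to a relative error $O(n^{-2})$.

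## 1. Introduction

Diaconis and Saloff-Coste [12] showed that the log-Sobolev constant governs the convergence of a finite Markov chain more closely than the spectral gap does. They also stressed how hard it is to compute. Their exact values come from two-point spaces, from chains that mix in one step, and from products and quotients of these. For diffusions, the curvature method of Bakry and Émery [3] gives sharp constants, but they saw no way to use it on a finite set. This paper develops a sharp finite version of that method and extends their exact computations to chains whose elementary moves do not commute.

Throughout, $K$ is an irreducible Markov kernel on a finite set $\mathcal X$ with at least two points, reversible with respect to $\pi$. Write $E$ for the mean under $\pi$, and set
$$\mathcal E(f,g)=E[f\,(I-K)g],\qquad \operatorname{Ent}(f)=E[f\log f]-Ef\,\log Ef .$$
The spectral gap and the log-Sobolev constant are
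$$\lambda=\inf\frac{\mathcal E(g,g)}{\operatorname{Var}(g)},\qquad \alpha=\inf\frac{\mathcal E(g,g)}{\operatorname{Ent}(g^2)},$$
the infima being over functions with nonzero denominator. One always has $\alpha\le\lambda/2$ ([12], Lemma 3.1). Let $h_t^x$ be the density at time $t$ of the continuous time chain started at $x$. If $\pi(x)\le 1/e$, Theorem 3.7 of [12] gives
$$\|h_t^x-1\|_2\le e^{1-c}\quad\text{for } t\ge\frac1{4\alpha}\log\log\frac1{\pi(x)}+\frac c\lambda,\quad c>0. \tag{1.1}$$

Our curvature criterion for general reversible chains is Theorem 3.2. It takes its simplest form when the moves are involutions.

**THEOREM 1.1.** *Let $s_1,\dots,s_r$ be involutions of $\mathcal X$, possibly with fixed points, that generate a transitive group. For $i\ne j$, let $m_{ij}=m_{ji}\ge2$ be an integer bounding the lengths of the cycles of $s_is_j$. Suppose that positive numbers $w_i$ satisfy*
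$$w_i-\sum_{j\ne i}\cos(\pi/m_{ij})\,w_j\ge1,\qquad 1\le i\le r, \tag{1.2}$$
*and put $Z=\sum_i w_i$. Then the chain that moves from $x$ to $s_ix$ with probability $w_i/Z$ satisfies $\alpha\ge1/Z$.*

*Suppose that $\mathcal X$ is a finite Coxeter group, the $s_i$ are its simple reflections acting by left multiplication, and $m_{ij}$ is the order of $s_is_j$. Then there are unique weights giving equality in (1.2), they are positive, and for these weights*
$$\alpha=\lambda/2=1/Z .$$

For commuting reflections this is Gross's inequality on the hypercube [16]. For the symmetric group $S_n$, the transposition $(j,j+1)$ has weight $j(n-j)$, and $\alpha=6/(n^3-n)$. The lower bound needs no symmetry of $\mathcal X$. In particular, $\alpha\ge6/(n^3-n)$ holds for the same moves on the linear extensions of any partial order on $n$ points that is not a total order.

On the asymmetric two-point space, the extremal functions are not constant. Our second method handles examples of this kind. Set
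$$C_q=\frac{(q+1)\log q}{q-1},\qquad q>1 .$$

**EXAMPLE 1.1.** *Biased permutations and flags.* Give $S_n$ the Mallows measure $\pi(\sigma)\propto q^{\ell(\sigma)}$, where $\ell$ counts inversions. Let $P_j$ resample the order of the cards in positions $j$ and $j+1$, given the other cards. Alternatively, for a prime power $q$, let $\pi$ be uniform on the complete flags $V_1\subset\dots\subset V_{n-1}$ in $\mathbb F_q^n$, and let $P_j$ resample $V_j$ given the other subspaces.

**THEOREM 1.2.** *In both models of Example 1.1, for all $n\ge2$, the chain that applies $P_j$ with probability proportional to $j(n-j)$ has*
$$\alpha=\frac{6}{(n^3-n)\,C_q}. \tag{1.3}$$
*The chain that chooses $j$ uniformly satisfies*
$$\Big\lfloor\frac{n^2}4\Big\rfloor-2\sum_{j\ge1}\frac{j}{q^j-1}\ \le\ \frac1{(n-1)\,C_q\,\alpha}\ \le\ \Big\lfloor\frac{n^2}4\Big\rfloor . \tag{1.4}$$

For $n=2$ the two models are the asymmetric two-point space and the complete graph with loops on $q+1$ points, and (1.3) reduces to the values in the Appendix of [12].

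The weights in the exact formulas matter. For unbiased adjacent transpositions with equal weights, Theorem 1.1 and comparison give $\alpha\ge1/((n-1)\lfloor n^2/4\rfloor)$. This is within a factor $\pi^2/8$ of $\lambda/2$, but we do not determine the exact value.

Section 2 collects elementary tools. Section 3 proves the curvature criterion and Theorem 1.1. Section 4 proves an entropy inequality for all Weyl groups and deduces (1.3). Section 5 treats circles, polytopes, birth and death chains and linear extensions, and proves (1.4). The Appendix proves the inequality for a single averaging step that is used in Section 4.

Few exact constants have been found since [12]. For the circle $\mathbb Z_N$ with $N\ge4$, the identity $\alpha=\lambda/2$ was proved for even $N$ by Chen and Sheu [9], for $N=5$ in [8] and for odd $N\le21$ in [14]. The general case is due to Frank and Ivanisvili [15]; see also Yao [23]. For permutations, Lee and Yau [20] obtained orders of magnitude, and Bristiel and Caputo [5] computed a related entropy constant exactly for mean-field shuffles. We know of no earlier exact value of $\alpha$ for a walk on $S_n$ generated by transpositions, for general $n$.

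The curvature methods of Caputo, Dai Pra and Posta [7] and of Erbar and Maas [13] give the weaker modified log-Sobolev inequality. Salez and Youssef [22] proved $\alpha\ge\kappa/(33\log d)$, where $\kappa$ is the usual Bakry–Émery curvature and $1/d$ is the least positive transition probability. Our criterion has a different hypothesis and loses no factor in the examples above. It borrows from [7] the grouping of pairs of moves, done there along squares. Square roots were used in discrete curvature conditions in [4]. The spectral gap counterpart of Theorem 1.1 is contained in Kassabov's work [18].

The link between Metropolis chains and Hecke algebras is due to Diaconis and Ram [11]. The Yang–Baxter factorization used in Section 4 is classical [10, 21], and its unbiased form on $S_n$ is the perfect shuffle studied by Angel and Holroyd [2]. LaRacuente [19] derived entropy inequalities from products of conditional expectations. Our factors have negative eigenvalues, and the new ingredient is a sharp bound on the entropy cost of each one.

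## 2. Preliminaries

### 2.1. The Dirichlet form along the semigroup

Put $L=K-I$. For a positive function $g$, define
$$D(g)=E\big[\,Lg\cdot L(g^2)/g\,\big].$$

**LEMMA 2.1.** *If $D(g)\ge\kappa\,\mathcal E(g^2,\log g^2)$ for all $g>0$, then $\alpha\ge\kappa$.*

PROOF. Let $f_t=e^{tL}(g^2)$ and $g_t=\sqrt{f_t}$. Since $\partial_tg_t=Lf_t/(2g_t)$,
$$\partial_t\,\mathcal E(g_t,g_t)=-D(g_t),\qquad \partial_t\operatorname{Ent}(f_t)=-\mathcal E(f_t,\log f_t).$$
Thus $\mathcal E(g_t,g_t)-\kappa\operatorname{Ent}(f_t)$ is nonincreasing. It tends to $0$ as $t\to\infty$, so it is nonnegative at $t=0$. Arbitrary real $g$ are handled by continuity and the bound $\mathcal E(|g|,|g|)\le\mathcal E(g,g)$. □

For fixed $g>0$, write
$$\Psi(y,x,z)=\frac{(g(y)-g(x))\,(g(z)-g(x))\,(2g(x)+g(y)+g(z))}{g(x)},$$
$$S(x,y)=\tfrac12\Psi(y,x,y)=\frac{(g(y)-g(x))^2\,(g(x)+g(y))}{g(x)}\ \ge0 .$$
Expanding $D(g)$ and symmetrizing in $y$ and $z$ gives
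$$D(g)=\frac12\sum_{x,y,z}\pi(x)K(x,y)K(x,z)\,\Psi(y,x,z). \tag{2.1}$$
The terms with $y=z$ dominate the entropy production, as follows.

**LEMMA 2.2.** *Let $f=g^2$ and $a,b\ge0$. Then*
$$aS(x,y)+bS(y,x)\ge\sqrt{ab}\,\big(f(y)-f(x)\big)\big(\log f(y)-\log f(x)\big).$$

PROOF. By the inequality of arithmetic and geometric means, the left side is at least
$$2\sqrt{ab}\,\big(f(y)-f(x)\big)\frac{g(y)-g(x)}{\sqrt{g(x)g(y)}} .$$
The fraction equals $2\sinh(t/2)$, where $t=\log(g(y)/g(x))$. It has the sign of $t$ and absolute value at least $|t|$. □

### 2.2. Conditional entropy

Let $P$ be the conditional expectation with respect to a partition of $\mathcal X$. For $f>0$, put $\operatorname{Ent}_P(f)=E[f\log(f/Pf)]$.

**LEMMA 2.3.** *If $P(e^\varphi)\le1$, then $E[f\varphi]\le\operatorname{Ent}_P(f)$.*

PROOF. Since $\log t\le t-1$,
$$E\Big[f\log\frac{e^\varphi Pf}{f}\Big]\le E[e^\varphi Pf]-Ef=E[P(e^\varphi)\,Pf]-Ef\le0. \qquad\square$$

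Theorem A.1 of [12] states that a probability $\nu$ with least mass $1/(1+q)$ satisfies $\operatorname{Ent}_\nu(g^2)\le C_q\operatorname{Var}_\nu(g)$, where $C_1=2$. The constant increases with $q$. Hence, if every point has conditional probability at least $1/(1+q)$ in its block,
$$\operatorname{Ent}_P(g^2)\le C_q\,E[g\,(I-P)g]. \tag{2.2}$$

## 3. Logarithmic Sobolev inequalities from curvature

The terms of (2.1) with $y\ne z$ can be negative. We group them along closed walks and bound each group by the terms with $y=z$.

### 3.1. An inequality on the circle

For $N\ge2$, let $c_N=\max\{0,\cos(2\pi/N)\}$.

**LEMMA 3.1.** *For every $g>0$ and every sequence of states $(x_k)_{k\in\mathbb Z_N}$,*
$$\sum_k\Psi(x_{k-1},x_k,x_{k+1})+c_N\sum_k\big[S(x_k,x_{k-1})+S(x_k,x_{k+1})\big]\ge0 . \tag{3.1}$$

PROOF. Write $c=c_N$, $g_k=g(x_k)$ and $d_k=g_{k+1}-g_k$. Put $u_k=-d_{k-1}$ and $v_k=d_k$. The left side of (3.1) is $\Sigma_2+\Sigma_3$, where
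$$\Sigma_2=\sum_k\big[4u_kv_k+2c(u_k^2+v_k^2)\big],\qquad \Sigma_3=\sum_k\frac{u_kv_k(u_k+v_k)+c(u_k^3+v_k^3)}{g_k}.$$
Define $(Ad)_k=2c\,d_k-d_{k-1}-d_{k+1}$. Then $\Sigma_2=2\langle d,Ad\rangle$ in $\ell^2(\mathbb Z_N)$. The sequence $d$ has sum zero. On such sequences, the symmetric operator $A$ has eigenvalues
$$2c-2\cos(2\pi j/N)\in[0,\,2+2c],\qquad 1\le j\le N-1. \tag{3.2}$$

To bound $\Sigma_3$, use the identity
$$(1+2c)\big[uv(u+v)+c(u^3+v^3)\big]=v(u+cv)^2+u(v+cu)^2+c(1+c)(u^3+v^3).$$
Set $a_k=c\,d_k-d_{k-1}$ and $b_k=d_{k+1}-c\,d_k$, so that $a_k-b_k=(Ad)_k$. Collecting the terms that belong to the edge $\{k,k+1\}$, we get
$$(1+2c)\Sigma_3=\sum_k d_k\Big(\frac{a_k^2}{g_k}-\frac{b_k^2}{g_{k+1}}\Big)+c(1+c)\sum_k\frac{d_k^4}{g_kg_{k+1}} .$$
The last term is nonnegative. For the first we use the discrete Picone inequality
$$d_k\Big(\frac{a_k^2}{g_k}-\frac{b_k^2}{g_{k+1}}\Big)=a_k^2\frac{g_{k+1}}{g_k}+b_k^2\frac{g_k}{g_{k+1}}-a_k^2-b_k^2\ \ge\ -(a_k-b_k)^2 .$$
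Therefore
$$\Sigma_2+\Sigma_3\ge2\langle d,Ad\rangle-\frac{\|Ad\|^2}{1+2c}.$$
By (3.2), $\|Ad\|^2\le(2+2c)\langle d,Ad\rangle\le2(1+2c)\langle d,Ad\rangle$. This proves (3.1). □

### 3.2. The curvature criterion

Call distinct states $x,y$ *neighbors* if $K(x,y)>0$. A *cell* is a sequence $\gamma=(x_k)_{k\in\mathbb Z_N}$, $N\ge2$, whose consecutive terms are equal or neighbors. We attach three quantities to a cell:

- $c_\gamma=c_N$;
- $n_\gamma(x,y)$ is the number of $k$ with $\{x_k,x_{k+1}\}=\{x,y\}$;
- $t_\gamma(y,x,z)$ is the number of $k$ with $(x_{k-1},x_k,x_{k+1})=(y,x,z)$, plus the number with $(x_{k-1},x_k,x_{k+1})=(z,x,y)$.

A *cover* of $K$ is a finite family of cells with weights $\omega_\gamma\ge0$ such that
$$\sum_\gamma\omega_\gamma\,t_\gamma(y,x,z)=\pi(x)K(x,y)K(x,z) \tag{3.3}$$
whenever $y$ and $z$ are distinct neighbors of $x$. Covers always exist, since one may use the cells $(y,x,z,x)$. The *curvature* of a cover at an ordered pair of neighbors is
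$$\kappa(x,y)=K(x,y)-\frac1{\pi(x)K(x,y)}\sum_\gamma\omega_\gamma\big[t_\gamma(y,x,y)+c_\gamma\,n_\gamma(x,y)\big].$$

**THEOREM 3.2.** *If a reversible chain has a cover whose curvature is nonnegative at every ordered pair of neighbors, then*
$$\alpha\ge\min_{x,y\ \mathrm{neighbors}}\sqrt{\kappa(x,y)\,\kappa(y,x)} .$$

PROOF. For each cell,
$$\sum_k\Psi(x_{k-1},x_k,x_{k+1})=\frac12\sum_{x,y,z}t_\gamma(y,x,z)\Psi(y,x,z).$$
Also, $\Psi(y,x,z)=0$ if $y=x$ or $z=x$. Hence (2.1) and (3.3) give
$$D(g)=\sum_\gamma\omega_\gamma\sum_k\Psi(x_{k-1},x_k,x_{k+1})+\sum_{x,y}\Big[\pi(x)K(x,y)^2-\sum_\gamma\omega_\gamma t_\gamma(y,x,y)\Big]S(x,y),$$
where $(x,y)$ runs over ordered pairs of neighbors. By Lemma 3.1, the sum along $\gamma$ is at least $-c_\gamma\sum_{x,y}n_\gamma(x,y)S(x,y)$. Thus
$$D(g)\ge\sum_{x,y}\pi(x)K(x,y)\,\kappa(x,y)\,S(x,y).$$
Pair $(x,y)$ with $(y,x)$, using reversibility, and apply Lemma 2.2. This gives $D(g)\ge\kappa\,\mathcal E(g^2,\log g^2)$, where $\kappa$ is the stated minimum. Lemma 2.1 completes the proof. □

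### 3.3. Chains generated by involutions

Different involutions may lead to the same neighbor, so it is simplest to repeat the argument with labeled moves.

PROOF OF THEOREM 1.1. The stationary measure is uniform. Put $p_i=w_i/Z$ and $c_{ij}=\cos(\pi/m_{ij})$. Let $\bar S_i$ be the mean of $S(x,s_ix)$, and let $\bar\Psi_{ij}$ be the mean of $\Psi(s_ix,x,s_jx)$. By (2.1),
$$D(g)=\sum_ip_i^2\,\bar S_i+\sum_{i<j}p_ip_j\,\bar\Psi_{ij}.$$

Fix $i<j$. For each cycle $O$ of the permutation $s_js_i$, choose $x\in O$ and form the closed sequence $x,\ s_ix,\ s_js_ix,\dots$ of length $N=2|O|\le2m_{ij}$. Its terms lie alternately in $O$ and $s_iO$, and they list each of these sets once. The two terms next to a term $y$ are $s_iy$ and $s_jy$. As $O$ varies, each state occurs exactly twice. Since $c_N\le c_{ij}$, summing (3.1) over these sequences gives
$$\bar\Psi_{ij}\ge-c_{ij}(\bar S_i+\bar S_j).$$
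By (1.2) and Lemma 2.2,
$$D(g)\ge\sum_ip_i\Big(p_i-\sum_{j\ne i}c_{ij}p_j\Big)\bar S_i\ge\frac1Z\sum_ip_i\bar S_i\ge\frac1Z\,\mathcal E(g^2,\log g^2).$$
Hence $\alpha\ge1/Z$.

Now let $\mathcal X$ be a finite Coxeter group in its reflection representation [17]. The unit simple roots $e_i$ have Gram matrix $I-C$, where $C$ has zero diagonal and off-diagonal entries $c_{ij}\ge0$. The Gram matrix is positive definite, so $C$ has spectral radius less than $1$ by the Perron–Frobenius theorem. The unique solution of $(I-C)w=\mathbf 1$ is therefore $w=\sum_{k\ge0}C^k\mathbf 1$, which is positive.

The vector $v=\sum_iw_ie_i$ satisfies $\langle v,e_i\rangle=1$, so $s_iv=v-2e_i$. For the nonzero function $\phi(\sigma)=\langle\sigma v,v\rangle$ we obtain
$$\sum_iw_i\big(\phi(s_i\sigma)-\phi(\sigma)\big)=-2\sum_iw_i\langle\sigma v,e_i\rangle=-2\phi(\sigma).$$
Thus $\lambda\le2/Z$, and $1/Z\le\alpha\le\lambda/2\le1/Z$. □

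**REMARK.** Positive solutions of (1.2) exist exactly when $I-C$ is positive definite, that is, when the Coxeter group with matrix $(m_{ij})$ is finite. In every other case, no positive lower bound on $\alpha$ follows from the $m_{ij}$ alone. Indeed, an infinite Coxeter group is finitely generated and linear, so it has arbitrarily large finite quotients $\mathcal X$. Testing on the indicator of a point gives $\alpha\le1/\log|\mathcal X|$.

## 4. Logarithmic Sobolev inequalities from the Yang–Baxter equation

Theorem 3.2 is not sharp on the asymmetric two-point space. In this section we replace the semigroup by a finite product of local moves that reaches equilibrium exactly.

### 4.1. Hecke systems

Fix a reduced crystallographic root system with simple roots $a_1,\dots,a_r$ and simple coroots $a_i^\vee$. Let $W$ be its Weyl group, with simple reflections $s_i$, length function $\ell$ and longest element $\sigma_0$. Let $\rho$ be half the sum of the positive roots. Then $\langle\rho,a_i^\vee\rangle=1$ and $\sigma_0\rho=-\rho$. In this section the weights are defined by
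$$2\rho=\sum_iw_ia_i,\qquad Z=\sum_iw_i . \tag{4.1}$$
For $W=S_n$ this again gives $w_j=j(n-j)$.

Let $q>1$. A *Hecke system* is a finite probability space $(\mathcal X,\pi)$, with $\pi>0$, together with $r$ partitions. Their blocks are called *panels*, and their conditional expectations are denoted by $P_i$. We require that:

(a) each point has conditional probability at least $1/(1+q)$ in each of its panels;

(b) the operators $T_i=(1+q)P_i-I$ satisfy the braid relations of $W$;

(c) only the constant functions are fixed by all the $P_i$.

Since $P_i$ is a projection, $(T_i-q)(T_i+1)=0$. We write $\operatorname{Ent}_i$ for $\operatorname{Ent}_{P_i}$.

**EXAMPLE 4.1.** *Mallows measures.* Take $\mathcal X=W$ and $\pi(\sigma)\propto q^{\ell(\sigma)}$, with panels $\{\sigma,\sigma s_i\}$. Then
$$T_if(\sigma)=\begin{cases}q f(\sigma s_i),&\ell(\sigma s_i)>\ell(\sigma),\\ (q-1)f(\sigma)+f(\sigma s_i),&\ell(\sigma s_i)<\ell(\sigma).\end{cases}$$
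These are the rules for right multiplication by the generators of the Iwahori–Hecke algebra, in the basis $q^{-\ell(\sigma)}T_\sigma$. Thus (b) holds; see [11, 17]. Conditions (a) and (c) are clear.

**EXAMPLE 4.2.** *Flag varieties.* Let $\mathcal X$ be the set of chambers of a building of type $W$ whose panels all have $q+1$ elements, and let $\pi$ be uniform. This includes the flag variety of any split semisimple group over $\mathbb F_q$. Here $T_i$ is the adjacency operator of type $i$. Both sides of a braid relation sum over the chambers opposite a given one in a residue of rank two, so (b) holds; see [1]. Again (a) and (c) are clear.

**THEOREM 4.1.** *Every Hecke system satisfies*
$$\operatorname{Ent}(f)\le\sum_iw_i\operatorname{Ent}_i(f)\qquad\text{for all }f>0. \tag{4.2}$$
*Consequently, the chain $K=Z^{-1}\sum_iw_iP_i$ has $\alpha\ge1/(C_qZ)$.*

### 4.2. An exact factorization

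Choose a reduced word $\sigma_0=s_{i_1}\cdots s_{i_N}$ and put
$$h_k=\langle\rho,\ s_{i_1}\cdots s_{i_{k-1}}a_{i_k}^\vee\rangle .$$
These numbers are the heights of the positive coroots. In particular, $h_k\ge1$ and $h_1=1$. We use the following form of the Yang–Baxter equation.

**LEMMA 4.2** ([10]; [21], Section 2.2). *If operators $T_i$ satisfy $(T_i-q)(T_i+1)=0$ and the braid relations of $W$, then the ordered product*
$$\prod_{k=1}^N\Big(T_{i_k}+\frac{q-1}{q^{h_k}-1}\Big)$$
*does not depend on the reduced word.*

In the notation of [21], this is the Yang–Baxter element of $\sigma_0$ for the dual root system, with $t_1=q$, $t_2=-1$ and $e^{-\beta}=q^{\operatorname{ht}\beta}$.

Normalize each factor so that it fixes the constants. This gives
$$R_i(h)=\beta I+(1-\beta)P_i,\qquad \beta=\beta(q,h)=\frac{q-q^h}{q^{h+1}-1}. \tag{4.3}$$
By condition (a) and Proposition A.1 of the Appendix, $R_i(h)$ is a Markov operator, and
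$$P_i\Big[\big(u/R_i(h)u\big)^{1/h}\Big]\le1\qquad\text{for all }u>0,\ h\ge1. \tag{4.4}$$

PROOF OF THEOREM 4.1. Let $M=R_{i_1}(h_1)\cdots R_{i_N}(h_N)$. The list of heights is independent of the word up to order, so $M$ is independent of the word by Lemma 4.2. For each $i$, some reduced word for $\sigma_0$ begins with $s_i$. The first factor is then $R_i(1)=P_i$, and hence $P_iM=M$. By (c), $Mf$ is constant for every $f$. Each factor preserves the mean, so $Mf=Ef$.

Next, let $\rho_k=s_{i_k}\cdots s_{i_1}\rho$. Then $\rho_{k-1}-\rho_k=h_ka_{i_k}$, while $\rho_0=\rho$ and $\rho_N=-\rho$. Summing and comparing with (4.1) gives
$$\sum_{k:\,i_k=i}h_k=w_i. \tag{4.5}$$

By homogeneity we may assume $Ef=1$. Set $u_N=f$ and $u_{k-1}=R_{i_k}(h_k)u_k$. These functions are positive, and $u_0=Mf=1$. Therefore
$$\log f=\sum_{k=1}^Nh_k\varphi_k,\qquad\varphi_k=\frac1{h_k}\log\frac{u_k}{u_{k-1}} .$$
By (4.4), $P_{i_k}(e^{\varphi_k})\le1$. Lemma 2.3 now gives
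$$\operatorname{Ent}(f)=\sum_kh_k\,E[f\varphi_k]\le\sum_kh_k\operatorname{Ent}_{i_k}(f).$$
With (4.5), this is (4.2). The bound on $\alpha$ follows from (2.2). □

### 4.3. Extremal functions

**THEOREM 4.3.** *Suppose that the root system is irreducible and not of type $E_8$, $F_4$ or $G_2$. In Examples 4.1 and 4.2, some nonconstant function gives equality in (4.2), and the chain $K=Z^{-1}\sum_iw_iP_i$ has*
$$\alpha=\frac1{C_qZ}.$$

PROOF. The hypothesis provides a minuscule coweight, that is, a vector $\xi\ne0$ with $\langle a,\xi\rangle\in\{0,1\}$ for every positive root $a$. In Example 4.1, put
$$\eta(\sigma)=\sigma^{-1}\xi,\qquad f=q^{\langle2\rho,\eta\rangle}.$$

Consider a panel $\{\sigma,\sigma s_i\}$ with $\ell(\sigma s_i)>\ell(\sigma)$. The root $\sigma a_i$ is positive, so $\varepsilon=\langle a_i,\eta(\sigma)\rangle$ is $0$ or $1$. Since $\eta(\sigma s_i)=\eta(\sigma)-\varepsilon a_i^\vee$, we have $f(\sigma)=q^{2\varepsilon}f(\sigma s_i)$. The value $\varepsilon=1$ occurs for some panel at the identity, so $f$ is not constant. On the panel,
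$$P_if=\frac{f(\sigma)+qf(\sigma s_i)}{1+q}=q^{\varepsilon}f(\sigma s_i).$$
It follows that, everywhere on $W$,
$$f/P_if=q^{\langle a_i,\eta\rangle}. \tag{4.6}$$
By (4.1), $\log f=\sum_iw_i\log(f/P_if)$.

We claim that $Ef=1$. Let $\bar\pi$ be the law of $\eta$ on the orbit $W\xi$. If $\langle a_i,\eta\rangle=1$, right multiplication by $s_i$ maps the fiber over $\eta$ onto the fiber over $s_i\eta$ and raises each length by one. Thus $\bar\pi(s_i\eta)=q\,\bar\pi(\eta)$. Consequently $\bar\pi(\eta)q^{\langle\rho,\eta\rangle}$ is invariant under every $s_i$, and so is constant on the orbit. Hence
$$Ef=\frac{\sum_\eta q^{\langle\rho,\eta\rangle}}{\sum_\eta q^{-\langle\rho,\eta\rangle}}=1,$$
by the substitution $\eta\mapsto\sigma_0\eta$. Multiplying the formula for $\log f$ by $f$ and taking means gives equality in (4.2).

On a panel where $f$ is not constant, $\sqrt f$ is proportional to $(q,1)$, and the conditional masses are $1/(1+q)$ and $q/(1+q)$. For the values $(q,1)$, the entropy of the square is $q(q-1)\log q/(q+1)$ and the variance is $q(q-1)^2/(q+1)^2$. Their ratio is $C_q$. Thus $g=\sqrt f$ also gives equality in (2.2) for each $P_i$, and $\alpha=1/(C_qZ)$.

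In Example 4.2, let $\delta(x)\in W$ be the Weyl distance from a fixed chamber to $x$. Exactly $q^{\ell(\sigma)}$ chambers have $\delta=\sigma$. Each panel of type $i$ consists of one chamber with $\delta=\sigma$ and $q$ chambers with $\delta=\sigma s_i$, for some $\sigma$ with $\ell(\sigma s_i)>\ell(\sigma)$; see [1]. The same computation therefore applies to $f\circ\delta$. □

Taking $W=S_n$, where $Z=(n^3-n)/6$, proves (1.3).

## 5. Examples and applications

### 5.1. Circles and polytopes

Consider simple random walk on the graph of a simple polytope of dimension $d\ge2$. Two edges at a vertex lie in exactly one two-dimensional face. The boundaries of these faces, each with weight $1/(d^2|\mathcal X|)$, thus form a cover. Writing $|F|$ for the number of sides of a face, Theorem 3.2 gives
$$\alpha\ge\frac1d\min_e\Big(1-\sum_{F\ni e}c_{|F|}\Big), \tag{5.1}$$
where $e$ runs over the edges.

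Suppose that the polytope is regular, with faces of $N\ge4$ sides, and center it at the origin. Scale it so that the edge vectors $e_1,\dots,e_d$ at a vertex $x$ have length $1$. Then $\langle e_i,e_j\rangle=-c_N$ for $i\ne j$, and $\langle x,e_i\rangle=-1/2$. By symmetry $\sum_ie_i$ is a multiple of $x$, and so
$$\sum_ie_i=-2\big(1-(d-1)c_N\big)x .$$
Linear functions are therefore eigenfunctions, and (5.1) is an equality with $\alpha=\lambda/2$.

For $d=2$ this is a new proof of the theorem on circles in [15, 23]. For the dodecahedron it gives $\alpha=(3-\sqrt5)/6$, and for the 120-cell it gives $\alpha=(7-3\sqrt5)/16$.

### 5.2. Birth and death chains

Let a chain on $\{0,\dots,n\}$ move up from $k$ with probability $b_k$ and down with probability $d_k$, where $b_n=d_0=0$. Assume that $b_k$ decreases and $d_k$ increases. For $0<k<n$, use the cell $(k-1,k,k+1,k)$ with weight $\pi(k)b_kd_k/2$. Then $\kappa(k,k+1)=b_k-b_{k+1}$ and $\kappa(k+1,k)=d_{k+1}-d_k$. Hence
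$$\alpha\ge\min_{0\le k<n}\sqrt{(b_k-b_{k+1})(d_{k+1}-d_k)} .$$
This is exact for the Ehrenfest chain. The corresponding bound in [7], with a sum in place of the geometric mean, concerns the modified inequality.

### 5.3. Linear extensions

Let $\mathcal X$ be the set of linear extensions of a partial order on $n$ points, and assume $|\mathcal X|\ge2$. Let $s_j$ exchange the entries in positions $j$ and $j+1$ if they are incomparable, and do nothing otherwise. The Bubley–Dyer chain [6] chooses $j$ with probability proportional to $j(n-j)$ and then applies $s_j$ with probability $1/2$.

**THEOREM 5.1.** *The Bubley–Dyer chain satisfies*
$$\alpha\ge\frac3{n^3-n}.$$
*If the order splits into two nonempty parts with no relations between them, then equality holds and $\alpha=\lambda/2$.*

PROOF. Any two linear extensions are joined by exchanges of adjacent incomparable entries. If $|i-j|\ge2$, then $s_i$ and $s_j$ commute, so we may take $m_{ij}=2$.

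An orbit of $\langle s_j,s_{j+1}\rangle$ is the set of linear extensions of an order on three points. If these points are pairwise incomparable, $s_js_{j+1}$ has order $3$ on the orbit. Otherwise the orbit has at most three elements. We may therefore take $m_{j,j+1}=3$. The weights $j(n-j)$ satisfy (1.2), and holding with probability $1/2$ halves $\alpha$. Theorem 1.1 gives the bound.

If the order splits, let $\eta_j$ indicate that the entry in position $j$ belongs to the first part. The function
$$\phi=\sum_j(n+1-2j)\eta_j=\sum_jj(n-j)(\eta_j-\eta_{j+1})$$
is nonzero and satisfies $\phi\circ s_j-\phi=-2(\eta_j-\eta_{j+1})$. So it is an eigenfunction of $I-K$ with eigenvalue $6/(n^3-n)$. Now use $\alpha\le\lambda/2$. □

This chain has nonnegative spectrum, so its chi-square distance after $l$ steps is at most that of the continuous time chain at time $l$. For $|\mathcal X|\ge3$, (1.1) gives
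$$\big\|K^l(x,\cdot)/\pi-1\big\|_2\le e^{1-c}\quad\text{for } l\ge\frac{n^3-n}{12}\big(\log\log|\mathcal X|+2c\big),\quad c>0.$$

### 5.4. Biased shuffles with equal weights

PROOF OF (1.4). Let $K=(n-1)^{-1}\sum_jP_j$. Since $j(n-j)\le\lfloor n^2/4\rfloor$, the upper bound follows from (4.2) and (2.2).

For the lower bound, use the function $f$ from Theorem 4.3, composed with $\delta$ in the case of flags. Work in the usual coordinates on $\mathbb R^n$, modulo constant vectors, so that $\langle a_j,\eta\rangle=\eta_j-\eta_{j+1}$. Let $\xi$ consist of $k=\lfloor n/2\rfloor$ ones followed by zeros. Then $\eta$ is a sequence of zeros and ones, and
$$\langle2\rho,\eta\rangle=\sum_{i<j}(\eta_i-\eta_j)=k(n-k)-2J(\eta),$$
where $J(\eta)$ counts the pairs $i<j$ with $\eta_i<\eta_j$. Under the probability $\mu=f\pi$, the law of $\eta$ is proportional to $q^{-J(\eta)}$. The generating function of $J$ is the Gaussian binomial coefficient
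$$\sum_\eta z^{J(\eta)}=\prod_{j=1}^k\frac{1-z^{n-k+j}}{1-z^j}.$$
Taking the logarithmic derivative at $z=1/q$ gives $E_\mu J\le\sum_{j\ge1}j/(q^j-1)$.

We have $\operatorname{Ent}(f)=\big(k(n-k)-2E_\mu J\big)\log q$. By (4.6) and the equality in (2.2),
$$(n-1)\,C_q\,\mathcal E(\sqrt f,\sqrt f)=\sum_j\operatorname{Ent}_j(f)=E_\mu(\eta_1-\eta_n)\log q\le\log q .$$
Dividing gives the lower bound in (1.4). □

**REMARK.** Under the Mallows dynamics, and for any $1\le k\le n-1$, the sequence $\eta$ performs an asymmetric exclusion process with $k$ particles on a segment. The extremal function of Theorem 4.3 depends only on $\eta$. With the weights $j(n-j)$, this exclusion process therefore has log-Sobolev constant (1.3) for every $k$.

## APPENDIX

We prove the inequality behind (4.4). Recall $\beta(q,h)$ from (4.3).

**PROPOSITION A.1.** *Let $q>1$, $h\ge1$ and $\beta=\beta(q,h)$. Let $\nu$ be a probability on a finite set, with every mass at least $1/(1+q)$. Then $R=\beta I+(1-\beta)E_\nu$ is a Markov matrix with positive entries, and*
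$$E_\nu\big[(u/Ru)^{1/h}\big]\le1\qquad\text{for all }u>0. \tag{A.1}$$

PROOF. We have $-1/q<\beta\le0$. The diagonal entries of $R$ are thus at least $(1+q\beta)/(1+q)>0$, and the other entries are positive. If $h=1$, or if the set has one point, (A.1) is an equality. We exclude these cases.

*Step 1: two points, with masses $1/(1+q)$ and $q/(1+q)$.* Put $B=q^{h+1}-1$. Then
$$R_{11}=\frac{q-1}{B},\qquad R_{22}=\frac{(q-1)q^h}{B},\qquad\det R=\beta .$$
Let $z_1,z_2$ be the values of $(u/Ru)^{1/h}$. The matrix $\operatorname{diag}(z_1^h,z_2^h)R$ fixes $u$, so
$$1-R_{11}z_1^h-R_{22}z_2^h+\beta(z_1z_2)^h=0 .$$
With $x=z_1$ and $y=qz_2$, this reads $\Phi(x,y)=B$, where
$$\Phi(x,y)=(q-1)(x^h+y^h)+(1-q^{1-h})(xy)^h .$$
We must show that $x+y\le1+q$. The function $\Phi$ is symmetric and strictly increasing in each variable, and $\Phi(1,q)=B$. It therefore suffices to show that $(1,q)$ minimizes $\Phi$ on the segment $x+y=1+q$, $0<x\le y$.

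On this segment write $x=m-t$ and $y=m+t$, where $m=(1+q)/2$. For $0<t<m$,
$$\frac{d\Phi}{dt}=h(q-1)(y-x)(xy)^{h-1}\Big[\frac{x^{1-h}-y^{1-h}}{y-x}-\frac{1-q^{1-h}}{q-1}\Big].$$
The bracket is $h-1$ times the difference between the averages of $s\mapsto s^{-h}$ over $[x,y]$ and over $[1,q]$. These intervals have the same midpoint, and the function is strictly convex. So the bracket is negative for $y<q$ and positive for $y>q$, as required.

*Step 2: two points, with masses $1/(1+s)$ and $s/(1+s)$, where $1\le s\le q$.* By continuity we may assume $s>1$. With $t=\frac12\log s$,
$$-\beta(s,h)=\frac{\sinh((h-1)t)}{\sinh((h+1)t)} .$$
This decreases in $t$, because $x\coth x$ increases for $x>0$. Thus $\beta(s,h)\le\beta(q,h)\le1$. The function
$$b\mapsto E_\nu\Big[\Big(\frac{u}{bu+(1-b)E_\nu u}\Big)^{1/h}\Big]$$
is convex on $[\beta(s,h),1]$. It is at most $1$ at the left endpoint by Step 1, and it equals $1$ at the right endpoint. Hence it is at most $1$ at $\beta(q,h)$.

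*Step 3: the general case.* As in the Appendix of [12], we reduce to functions with two values. Normalize so that $E_\nu u=1$, which forces $u\le1+q$. The left side of (A.1) is then $E_\nu F(u)$, where
$$F(t)=\Big(\frac t{1-\beta+\beta t}\Big)^{1/h},\qquad F'(t)=\frac{1-\beta}h\,t^{1/h-1}(1-\beta+\beta t)^{-1/h-1}.$$
Maximize $E_\nu F(u)$ over the compact set $\{u\ge0:\ E_\nu u=1\}$. Since $F'(0+)=\infty$ and $F'$ is finite on $(0,1+q]$, a maximizer is strictly positive. The Lagrange condition then says that $F'(u)$ is constant. The function $\log F'$ is strictly convex, so $u$ takes at most two values.

If $u$ is constant, then $E_\nu F(u)=1$. Otherwise its two level sets each have mass at least $1/(1+q)$, and Step 2 applies. □
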